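# Testing Uniform Samplers with $O(\log(1/\delta)/(\eta-\varepsilon)^2)$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Many samplers used in probabilistic reasoning and software testing come with no proof that their output is close to uniform. Chakraborty and Meel (2019) proposed to test such a sampler by running it on auxiliary formulas, with the help of an ideal uniform generator. A verifier must accept every sampler whose probabilities are within a factor $1\pm\varepsilon$ of uniform. It must reject every sampler that is $\eta$-far from uniform in $\ell_1$ distance and is *non-adversarial*, that is, answers the auxiliary formulas by conditioning. Their stated bound is $\widetilde O(1/(\eta-\varepsilon)^4)$ samples. The nearly quadratic distance estimator found since then needs exact conditioning for acceptance as well as for rejection.

For samplers with independent calls, we give a verifier with error $\delta$ that uses $O(\log(1/\delta)/(\eta-\varepsilon)^2)$ samples for every $\eta>\varepsilon$. Acceptance needs no conditioning assumption. Rejection needs conditioning to hold only on average, up to a small constant times $\eta-\varepsilon$. The bound is optimal up to a constant factor for $\delta\le 1/8$ and $\eta\le 1-\Omega(1)$. We also show that pointwise tolerance is essential. If every sampler within $\ell_1$ distance $\varepsilon$ of uniform must be accepted, then for fixed $\varepsilon\in(0,1/2]$, small $\eta-\varepsilon$ and $\delta\le1/8$, the complexity is $\Theta(\log(1/\delta)/(\eta-\varepsilon)^4)$.

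## 1 Introduction

Drawing a random solution of a Boolean formula is a basic step in probabilistic inference, hardware simulation and test generation. Samplers with proofs of uniformity are often slow, and so heuristics are common. Checking a heuristic from its outputs on one formula takes a number of samples that grows as the square root of the number of solutions (Batu et al. 2013), which is usually prohibitive.

The verifier Barbarik of Chakraborty and Meel (2019) avoids this cost. It runs the sampler on *kernel* formulas, each of which forces a choice between two solutions. Its guarantees are asymmetric. An almost-uniform sampler is accepted whatever the relation between its behavior on different formulas. Rejection relies on the *non-adversarial assumption*, which says that the choice on a kernel follows the conditional distribution of the original output.

This asymmetry matters, because almost-uniformity does not imply the assumption. A correct sampler may favor a solution on one formula and disfavor it on another. Algorithms designed for an exact conditional oracle, such as the nearly quadratic one of Narayanan (2021), promise nothing about such a sampler. We therefore ask: *is a quadratic number of samples enough for every $\eta>\varepsilon$, if all almost-uniform samplers must be accepted?*

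We show that it is. Write $\Delta=\eta-\varepsilon$. As in earlier work, calls to the sampler are independent and an ideal uniform generator is available. Our contributions are the following.

1. Our verifier, Tula,¹ uses $O(\log(1/\delta)/\Delta^2)$ samples for all $0\le\varepsilon<\eta\le2$. It accepts every $\varepsilon$-additive almost-uniform sampler. It rejects every $\eta$-far sampler that meets the non-adversarial assumption up to average error $2^{-19}\Delta$ (Theorems 1–3).
2. For $\eta<1$, every verifier needs $(1-\eta^2)\ln(1/(4\delta))/\Delta^2$ samples (Theorem 4).
3. If tolerance is measured in $\ell_1$ distance, the optimal exponent of $1/\Delta$ is $4$ for each fixed $\varepsilon\in(0,1/2]$ (Theorem 5). With an exact conditional oracle the exponent is $2$, so dropping the assumption from the acceptance guarantee can have a polynomial price.

The main difficulty is that a far sampler may look almost uniform on every kernel. We prove that it must then overweight some set of solutions by $\Omega(\Delta/\varepsilon)$, which for small $\varepsilon$ is much more than the obvious $\Delta/2$. Detecting this excess takes $O(\varepsilon^2/\Delta^2)$ solutions, and classifying them takes $O(1/\varepsilon^2)$ kernel samples each on average. The factors of $\varepsilon$ cancel.

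¹ *Tulā* is Sanskrit for a balance.

## 2 Notations and Preliminaries

Let $R_\varphi$ be the set of witnesses of a satisfiable formula $\varphi$, and let $N=|R_\varphi|$. Let $U$ be the uniform distribution on $R_\varphi$. An expectation over witnesses without a subscript is over independent draws from $U$. We write $a_+=\max(a,0)$. A *sign* is a random variable with values $\pm1$.

### 2.1 Uniform Generators

A sampler $\mathcal G$ assigns to every satisfiable formula a distribution on its witnesses, and each call returns an independent draw. For the input formula $\varphi$ we denote this distribution by $D$ and put

$$f(x)=N\,D(x),\qquad \ell=\|D-U\|_1=\mathbb E|f-1|.$$

Thus $\mathbb Ef=1$ and $\mathbb E\min(f,1)=1-\ell/2$.

**Definition 1.** $\mathcal G$ is an *$\varepsilon$-additive almost-uniform generator* ($\varepsilon$-AAU) if, on every satisfiable formula $F$, each witness has probability between $(1-\varepsilon)/|R_F|$ and $(1+\varepsilon)/|R_F|$. It is *$\eta$-far* on $\varphi$ if $\ell\ge\eta$.

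### 2.2 Kernels and Duels

For distinct $x,z\in R_\varphi$, the subroutine Kernel of Chakraborty and Meel builds a formula whose witnesses extend $x$ or $z$, with equally many of each kind. We use only this property. We fix any such construction and always pass it the pair in lexicographic order.

A *duel* of $x$ against $z$ calls $\mathcal G$ once on the kernel. Its outcome is $+1$ ($x$ *wins*) if the output extends $x$, and $-1$ otherwise. A duel of $x$ against itself is a fair sign. Let $b(x,z)$ be the mean outcome, and let $B_k(x,z)$ be the average of $k$ independent duels.

Every sampler satisfies $b(x,z)=-b(z,x)$. Every $\varepsilon$-AAU satisfies $|b(x,z)|\le\varepsilon$. When $f(x)+f(z)>0$, conditioning $D$ on the pair would give the mean

$$b^*(x,z)=\frac{f(x)-f(z)}{f(x)+f(z)}.$$

**Definition 2.** $\mathcal G$ is *non-adversarial* on $\varphi$ if $b=b^*$ wherever $b^*$ is defined. In general, its *inconsistency* is $\kappa=\mathbb E_{z\sim D}\,\kappa(z)$, where

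$$\kappa(z)=\sum_x\big(D(x)+U(x)\big)\,|b(x,z)-b^*(x,z)|.$$

A non-adversarial sampler has $\kappa=0$.

### 2.3 Sampler Verifier

Throughout, $0\le\varepsilon<\eta\le2$, $\Delta=\eta-\varepsilon$ and $0<\delta\le1/3$.

**Definition 3.** A *verifier* receives $\varphi,\varepsilon,\eta,\delta$. It may draw from $U$ and call $\mathcal G$ on any formulas. It must satisfy the following.

1. If $\mathcal G$ is an $\varepsilon$-AAU, it returns ACCEPT with probability at least $1-\delta$.
2. If $\mathcal G$ is non-adversarial and $\eta$-far on $\varphi$, it returns REJECT with probability at least $1-\delta$.

Its number of *samples* is its worst-case number of calls to $\mathcal G$.

### 2.4 Probabilistic Tools

We use two standard results.

**Lemma 1** (Hoeffding 1963). *The average of $k$ independent variables, each confined to an interval of length $c$, exceeds its mean by at least $t>0$ with probability at most $e^{-2kt^2/c^2}$. The same bound holds for the lower tail.*

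**Lemma 2** (Bretagnolle and Huber 1979). *The two error probabilities of any test between distributions $P_0$ and $P_1$ sum to at least $\frac12e^{-\mathrm{KL}(P_0\|P_1)}$.*

For signs with means $a$ and $a'$, the inequality $\mathrm{KL}\le\chi^2$ reads

$$\mathrm{KL}\le\frac{(a-a')^2}{1-a'^2}.\tag{1}$$

## 3 Background

Conditional sampling was introduced by Chakraborty et al. (2016) and by Canonne, Ron, and Servedio (2015). The latter tested exact uniformity with $\widetilde O(1/\eta^2)$ pair queries and proved an $\Omega(1/\eta^2)$ lower bound. They also estimated the distance to uniformity within $\Delta$ using $\widetilde O(\Delta^{-20})$ queries. Narayanan (2021, Theorem 1.2) reduced this to $\widetilde O(\Delta^{-2})$, which is the best earlier bound we know for our problem when the oracle is exact.

Applied to a sampler, Narayanan's result gives the first condition of Definition 3 only for non-adversarial samplers. We remove both this restriction and the polylogarithmic factor. We do not estimate the distance itself.

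In the setting of Definition 3, the conference paper on Barbarik states the bound $\widetilde O(1/(\eta-\varepsilon)^4)$. Meel, Pote, and Chakraborty (2020) quote it as $\widetilde O(1/(\eta-2\varepsilon)^4)$. Their Barbarik2 handles weighted targets and keeps acceptance free of the assumption, which they call subquery consistency. For the uniform target it needs $\eta>6\varepsilon$ and $\widetilde O(1/(\eta(\eta-6\varepsilon)^3))$ samples. Barbarik3 (Pote and Meel 2022) improves the dependence on the weights, and it also needs $\eta$ to exceed a large multiple of $\varepsilon$.

A small example shows why a new kind of test is needed when $\eta$ is near $\varepsilon$. The non-adversarial sampler with $D=(\frac23,\frac16,\frac16)$ has $\ell=\frac23$, yet all its duels have $|b|\le\frac35$. Barbarik rejects only when the empirical bias of a pair crosses a symmetric threshold, and the probability of this is nondecreasing in $|b|$. So it rejects this sampler no more often than it rejects a $\frac35$-AAU with $|b|=\frac35$ on every kernel. It therefore cannot meet both conditions at $(\varepsilon,\eta)=(\frac35,\frac23)$. The example also shows that a rejection cannot always be accompanied by a single offending kernel.

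Several of our tools come from earlier work.

- PairCheck refines the bucketed pair tests of Canonne, Ron, and Servedio and of Barbarik, using Levin's work-investment strategy (see Goldreich 2014).
- Comparison with a reference element is used in both distance estimators above.
- Pote and Meel also compare the masses of sets, although their sets are determined by the known target.
- Estimate is the antithetic multilevel Monte Carlo estimator for nested expectations (Bujok, Hambly, and Reisinger 2015; Giles 2015).

To our knowledge, the dichotomy of Lemma 5, the mass test built on it, and Theorem 5 are new.

## 4 Tula Algorithm

Tula checks three conditions that every $\varepsilon$-AAU satisfies. OverlapCheck catches distributions that are nearly disjoint from $U$. PairCheck looks for a pair with $|b|>\varepsilon$. MassCheck looks for a nonnegative score whose mean under $D$ exceeds $1+\varepsilon$ times its mean under $U$.

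The scores are computed from duels, but the last condition holds for *every* nonnegative score. For this reason inconsistent duels cannot cause a correct sampler to be rejected.

To define the scores, let $S(u)$ equal $0$ for $u\le0$, equal $3u^2-2u^3$ on $[0,1]$, and equal $1$ for $u\ge1$. Then $|S'|\le3/2$ and $S'$ is $6$-Lipschitz. MassCheck runs only when $\Delta<2\varepsilon$, and in that case we set

$$\mu=\Delta/\varepsilon,\qquad w=\varepsilon/128,\qquad m=\lceil2^{50}/\mu^2\rceil,\qquad \psi_i(u)=S(u/w-i).$$

Given an *anchor* $z$ and an integer $i$, the score of $x$ is $\psi_i(b(x,z))$. MassCheck estimates

$$W(z,i)=\mathbb E_{x\sim D}\,\psi_i(b(x,z))-(1+\varepsilon)\,\mathbb E_{x\sim U}\,\psi_i(b(x,z))
=\mathbb E_{x\sim U}\big[(f(x)-1-\varepsilon)\,\psi_i(b(x,z))\big].\tag{2}$$

All draws and duels below are fresh.

**Algorithm 1** Tula$(\mathcal G,U,\varphi,\varepsilon,\eta,\delta)$

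1. Perform $\lceil13\ln(1/\delta)\rceil$ rounds. In each, run OverlapCheck and PairCheck, and also MassCheck if $\Delta<2\varepsilon$. Mark the round if some check raises a flag.
2. Return REJECT if more than half of the rounds are marked, and ACCEPT otherwise.

**Algorithm 2** OverlapCheck

1. Draw $3000$ pairs $x\sim U$, $z\sim D$, and duel each pair once.
2. Flag if $x$ wins less than a $7/48$ fraction of the duels.

**Algorithm 3** PairCheck

1. For each $j\ge0$ with $t_j:=2^j\Delta/16\le1$, draw $4\cdot2^j$ pairs $x\sim U$, $z\sim D$.
2. For each pair of level $j$, compute $B_{n_j}(x,z)$, where $n_j=\lceil8t_j^{-2}\ln(160\cdot4^j)\rceil$.
3. Flag if some pair of some level $j$ has $|B_{n_j}(x,z)|>\varepsilon+t_j/2$.

**Algorithm 4** MassCheck

1. Draw $80$ anchors $z\sim D$.
2. For each anchor and each integer $i$ with $|i|\le2^{14}$, compute $\widehat W(z,i)=\mathrm{Estimate}(D,z,i)-(1+\varepsilon)\,\mathrm{Estimate}(U,z,i)$.
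3. Flag if some $\widehat W(z,i)\ge\mu/48$.

**Algorithm 5** Estimate$(\nu,z,i)$

1. Let $J=\lceil\log_2m\rceil$. For $0\le j\le J$, let $k_j=2^j\lceil w^{-2}\rceil$ and $m_j=\lceil m2^{-3j/2}\rceil$.
2. To generate $Y_0$, draw $x\sim\nu$ and take $\psi_i(B_{k_0}(x,z))$.
3. To generate $Y_j$ for $j\ge1$, draw $x\sim\nu$ and two independent copies $B,B'$ of $B_{k_{j-1}}(x,z)$. Take $\psi_i\big(\frac{B+B'}2\big)-\frac12\big(\psi_i(B)+\psi_i(B')\big)$.
4. For each $j$, average $m_j$ independent copies of $Y_j$. Return the sum of these averages.

### 4.1 Theoretical Analysis

We begin with two lemmas on accuracy that hold for every sampler. Completeness, soundness and the query bound follow in that order.

**Lemma 3.** *Estimate$(\nu,z,i)$ approximates $\mathbb E_{x\sim\nu}\,\psi_i(b(x,z))$ with mean squared error at most $300/m$. It uses $O(m)$ draws from $\nu$ and $O(m/w^2)$ duels.*

*Proof.* The derivative of $\psi_i$ is $6w^{-2}$-Lipschitz, so

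$$|\psi_i(u+h)-\psi_i(u)-h\psi_i'(u)|\le3h^2/w^2.\tag{3}$$

The means of the $Y_j$ telescope, so the output has the same mean as $\psi_i(B_{k_J}(x,z))$ with $x\sim\nu$. Apply (3) with $u=b(x,z)$. The linear term has mean zero, and the bias is at most $3/(w^2k_J)\le3/m$.

For $j\ge1$, put $h=(B-B')/2$. Applying (3) at $u=(B+B')/2$ with $\pm h$ gives $|Y_j|\le3h^2/w^2$. Given $x$, the variable $h$ is an average of $k_{j-1}$ independent centered variables bounded by $1$. Its fourth moment is thus at most $3/k_{j-1}^2$, and

$$\mathbb EY_j^2\le\frac{27}{w^4k_{j-1}^2}\le108\cdot4^{-j}.$$

Since $Y_0\in[0,1]$, the variance of the output is at most $\big(1+108\sum_{j\ge1}2^{-j/2}\big)/m<262/m$. Adding the squared bias gives the first claim.

The number of draws is $\sum_jm_j=O(m+J)=O(m)$. The number of duels is $\sum_jm_jk_j\le k_0\big(m\sum_j2^{-j/2}+2^{J+1}\big)=O(m/w^2)$. ∎

Call a run of PairCheck *accurate* if every pair of every level $j$ has $|B_{n_j}-b|<t_j/2$. Call a run of MassCheck *accurate* if all its estimates satisfy $|\widehat W-W|<\mu/48$.

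**Lemma 4.** *Each of PairCheck and MassCheck is accurate with probability at least $9/10$.*

*Proof.* By Lemma 1, a pair of level $j$ fails with probability at most $2e^{-n_jt_j^2/8}\le1/(80\cdot4^j)$. The total failure probability is at most $\sum_j4\cdot2^j/(80\cdot4^j)\le1/10$.

Since $1+\varepsilon<3$, MassCheck is accurate if each of its $160(2^{15}+1)$ calls to Estimate errs by less than $\mu/192$. By Lemma 3 and Markov's inequality, this fails with probability at most $160(2^{15}+1)\cdot300\cdot192^2/(m\mu^2)<1/10$. ∎

#### Completeness

**Theorem 1.** *If $\mathcal G$ is an $\varepsilon$-AAU, then Tula returns ACCEPT with probability at least $1-\delta$, whatever the inconsistency of $\mathcal G$.*

*Proof.* Let $\omega$ be the probability that $x\sim U$ wins against $z\sim D$. If $x$ were drawn from $D$, it would win with probability $1/2$, because $b$ is antisymmetric. Since $U\ge D/3$ pointwise, $\omega\ge1/6$. By Lemma 1, OverlapCheck flags with probability at most $e^{-6000/48^2}<1/10$.

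All pairs have $|b|\le\varepsilon$, so an accurate PairCheck does not flag. By (2), every $W(z,i)\le0$, so an accurate MassCheck does not flag.

Hence a round is marked with probability at most $3/10$. By Lemma 1, the majority is wrong with probability at most $e^{-2(1/5)^2\cdot13\ln(1/\delta)}\le\delta$. ∎

#### Soundness

**Theorem 2.** *If $\mathcal G$ is $\eta$-far on $\varphi$ and $\kappa\le2^{-19}\Delta$, then Tula returns REJECT with probability at least $1-\delta$. In particular, this holds for every non-adversarial $\eta$-far sampler.*

The proof rests on two facts about $D$. Let $H=\{x:f(x)>1\}$ and $L=R_\varphi\setminus H$. Define

$$v=1-2U(H),\qquad A=D(H)-(1+\varepsilon)U(H),\qquad \rho(\theta)=\mathbb E_{x\sim U,\,z\sim D}\big(|b^*(x,z)|-\theta\big)_+.$$

The first fact says that if pairs reveal little, then $H$ carries a large excess of mass.

**Lemma 5.** *For every $\theta\ge0$,*

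$$2\rho(\theta)\ \ge\ \ell-\theta-\theta v(\ell-v)\ \ge\ \ell-\theta(1+\ell^2/4).\tag{4}$$

*Moreover, if $\ell\ge\eta$ and $\rho(\varepsilon)<\Delta/4$, then $\Delta<2\varepsilon$, $\ell<3\varepsilon$ and $A\ge\Delta/(12\varepsilon)$.*

*Proof.* Write the draw $z\sim D$ as a uniform draw with weight $f(z)$, and symmetrize in $x$ and $z$. This gives

$$2\rho(\theta)=\mathbb E\big(|f(x)-f(z)|-\theta(f(x)+f(z))\big)_+.$$

Keep only the pairs with one point in $H$ and one in $L$, and use $a_+\ge a$:

$$2\rho(\theta)\ge2\big[D(H)U(L)-U(H)D(L)\big]-2\theta\big[D(H)U(L)+U(H)D(L)\big].$$

We have $U(H)=(1-v)/2$ and $D(H)=U(H)+\ell/2$. The first bracket therefore equals $\ell/2$, and the second equals $(1-v^2+\ell v)/2$. Together with $v(\ell-v)\le\ell^2/4$, this proves (4).

Now let $d=\ell-\varepsilon\ge\Delta$ and suppose $\rho(\varepsilon)<\Delta/4$. By (4),

$$\varepsilon v(\ell-v)>d/2.$$

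This forces $\varepsilon>0$ and $0<v<\ell$. Since $v(\ell-v)\le1$, we get $d<2\varepsilon$, and so $\Delta<2\varepsilon$ and $\ell<3\varepsilon$. It also gives $\varepsilon v>d/(2\ell)>\Delta/(6\varepsilon)$. Finally,

$$A=\ell/2-\varepsilon U(H)=(d+\varepsilon v)/2\ge\Delta/(12\varepsilon).\qquad∎$$

The second fact says that a random anchor exposes this excess with constant probability. Let $W^*(z,i)$ be defined as in (2), with $b^*$ in place of $b$.

**Lemma 6.** *Suppose $0<\ell<\min(7/4,\,3\varepsilon)$. With probability at least $1/16$ over $z\sim D$, there is an integer $i$ with $|i|\le2^{14}$ and $W^*(z,i)\ge A$.*

*Proof.* Let $Z=\{z:f(z)\ge1/32,\ |f(z)-1|\le32\ell\}$. By Markov's inequality, the second condition fails on a set of $U$-measure at most $1/32$. Hence

$$D(Z)\ge\mathbb E[\min(f,1)\mathbf 1_Z]\ge1-\frac\ell2-\frac1{32}-\frac1{32}\ge\frac1{16}.$$

Fix $z\in Z$ and put $c=f(z)\in[1/32,57]$. Then $b^*(x,z)=\beta(f(x))$ for the increasing function $\beta(u)=(u-c)/(u+c)$. As $\varepsilon<2$,

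$$\beta(1+\varepsilon)-\beta(1)=\frac{2c\varepsilon}{(1+c)(1+\varepsilon+c)}\ge\frac{2\varepsilon}{c+4+3/c}\ge\frac{2\varepsilon}{101}\ge2w.$$

Take $i=\lceil\beta(1)/w\rceil$. Then $[iw,(i+1)w]\subseteq[\beta(1),\beta(1+\varepsilon)]$. Also $|\beta(1)|\le|c-1|<96\varepsilon$, so $|i|\le2^{14}$.

The score $\psi_i(b^*(x,z))$ is $0$ on $L$ and is $1$ where $f(x)\ge1+\varepsilon$. At the remaining points of $H$, the factor $f(x)-1-\varepsilon$ is negative and the score is at most $1$. Therefore

$$W^*(z,i)\ge\mathbb E[(f-1-\varepsilon)\mathbf 1_H]=A.\qquad∎$$

*Proof of Theorem 2.* We show that a round is marked with probability at least $4/5$. The theorem then follows from Lemma 1 as before.

*Case 1: $\ell\ge7/4$.* Let $\omega$ be as in the proof of Theorem 1, and read $0/0$ as $0$. By Definition 2, and then by Jensen's inequality in $z$,

$$\omega-\frac\kappa2\le\mathbb E\frac{f(x)f(z)}{f(x)+f(z)}\le\mathbb E\min(f(x),f(z))\le\mathbb E\min(f(x),1)\le\frac18.$$

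Thus $\omega<7/48-1/50$. OverlapCheck flags with probability at least $1-e^{-6000/50^2}>9/10$.

*Case 2: $\rho(\varepsilon)\ge\Delta/4$.* Let $X=(|b(x,z)|-\varepsilon)_+\in[0,1]$, where $x\sim U$ and $z\sim D$. Its mean is at least $\rho(\varepsilon)-\kappa\ge\Delta/8=2t_0$. Since $t_0+\sum_{r\le j}t_r=2t_j$, we have pointwise

$$X\le t_0+\sum_jt_j\mathbf 1\{X\ge t_j\}.$$

Writing $q_j=\Pr[X\ge t_j]$ and taking expectations gives $\sum_j2^jq_j\ge1$. The probability that no level $j$ contains a pair with $X\ge t_j$ is at most $\exp(-4\sum_j2^jq_j)\le e^{-4}$. An accurate run flags on any such pair. So PairCheck flags with probability at least $9/10-e^{-4}>4/5$.

*Case 3: $\ell<7/4$ and $\rho(\varepsilon)<\Delta/4$.* By Lemma 5, MassCheck is run, Lemma 6 applies, and $A\ge\mu/12$. By Markov's inequality, $\kappa(z)>2^{-14}\Delta$ has probability at most $1/32$ under $D$. So with probability at least $1/32$, an anchor satisfies both Lemma 6 and $\kappa(z)\le2^{-14}\Delta$. For such an anchor and its index $i$,

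$$|W(z,i)-W^*(z,i)|\le\frac3{2w}\cdot3\kappa(z)=\frac{576\,\kappa(z)}\varepsilon<\frac\mu{24}.$$

Hence $W(z,i)\ge\mu/24$, and an accurate run flags. The probability that none of the $80$ anchors qualifies is at most $(31/32)^{80}<1/10$. So MassCheck flags with probability at least $4/5$. ∎

#### Query Complexity

**Theorem 3.** *For every formula and every sampler, Tula makes $O(\log(1/\delta)/\Delta^2)$ calls to $\mathcal G$ and $O\big((1/\Delta+\varepsilon^2/\Delta^2)\log(1/\delta)\big)$ draws from $U$. The implied constants are absolute.*

*Proof.* There are $O(\log(1/\delta))$ rounds, so it suffices to consider one. OverlapCheck has constant cost. PairCheck draws $O(1/\Delta)$ pairs, and its number of duels is

$$\sum_j4\cdot2^jn_j=O\Big(\Delta^{-2}\sum_j(j+1)2^{-j}\Big)=O(\Delta^{-2}).$$

MassCheck runs only when $\mu<2$, so $m=O(\varepsilon^2/\Delta^2)$. It calls Estimate a constant number of times. By Lemma 3, it uses $O(\varepsilon^2/\Delta^2)$ draws and $O(m/w^2)=O(\Delta^{-2})$ duels. ∎

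### 4.2 Optimality

The next theorem adapts the biased-coin lower bound of Canonne, Ron, and Servedio (2015).

For a distribution $D$ of full support on $R_\varphi$, define a non-adversarial sampler $\mathcal G[D]$ as follows. On $\varphi$ it draws from $D$. On a kernel it draws from $D$ conditioned on the pair and returns a uniform extension. On all other formulas it is uniform.

**Theorem 4.** *Let $\eta<1$ and $\delta<1/4$. On any formula with an even number of witnesses, every verifier needs at least $(1-\eta^2)\ln(1/(4\delta))/\Delta^2$ samples.*

*Proof.* Split $R_\varphi$ into two halves. Let $D_\theta$ have $f=1+\theta$ on one half and $f=1-\theta$ on the other. The sampler $\mathcal G[D_\varepsilon]$ is an $\varepsilon$-AAU, while $\mathcal G[D_\eta]$ must be rejected.

Any call to $\mathcal G[D_\theta]$ can be simulated from one sign of mean $\theta$, without knowing $\theta$. By (1) and Lemma 2, a verifier with $q$ samples therefore satisfies $2\delta\ge\frac12\exp(-q\Delta^2/(1-\eta^2))$. ∎

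### 4.3 Tolerance in $\ell_1$ Distance

An *$\ell_1$-verifier* is defined as in Definition 3, except that it must accept every sampler that is within $\ell_1$ distance $\varepsilon$ of uniform on every formula. Such a sampler may be inconsistent in ways that are much harder to detect.

**Theorem 5.** *Let $0<\varepsilon\le1/2$ and $\delta\le1/8$.*

*(a) There is an $\ell_1$-verifier that uses $O(\log(1/\delta)/\Delta^4)$ samples.*

*(b) If $\Delta\le\varepsilon^3/100$ and an $\ell_1$-verifier uses at most $q$ samples on every formula, then $q=\Omega(\varepsilon^8\log(1/\delta)/\Delta^4)$.*

*Proof of (a).* Consider a randomized rule that selects a given witness $x$ with probability $a(x)$. Call $\mathbb E[(f-1)a]$ its *advantage*. For every sampler, the advantage is at most $\ell/2$. We give two rules such that, for a non-adversarial $\eta$-far sampler, one of them has advantage at least $\varepsilon/2+\Delta/16$.

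The first rule selects $x$ if it wins a duel against a fresh $z\sim D$. Its advantage is $1/2-\omega$. If $\ell\ge7/4$, Case 1 above shows that this is at least $3/8\ge\varepsilon/2+\Delta/16$.

Suppose instead that $\ell<7/4$. Let $P(x)$ be the probability that $x$ wins against $z\sim D$. Let $Q(x)$ be the probability that it loses against $y\sim U$. The formula for $b^*$ gives

$$P(x)=f(x)Q(x),\qquad Q(x)\ge\frac{\mathbb E\min(f,1)}{1+f(x)}\ge\frac1{8(1+f(x))}.$$

The first relation is the acceptance-ratio identity of Bennett (1976). Both hold also when $f(x)=0$.

The second rule estimates $P(x)$ and $Q(x)$ from $k=\lceil(64/\Delta)^2\rceil$ fresh trials each, and selects $x$ if $\widehat P>\widehat Q$. If its decision differs from $\mathbf 1_H(x)$, then $\widehat P-\widehat Q$ is at least $|f(x)-1|\,Q(x)$ away from its mean. Its mean absolute deviation is at most $1/\sqrt k$. Therefore

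$$|f(x)-1|\cdot\Pr[\text{the decision differs from }\mathbf 1_H(x)]\le8(1+f(x))/\sqrt k.$$

Averaging over $x\sim U$, the advantage is at least $\ell/2-16/\sqrt k\ge\varepsilon/2+\Delta/4$.

The verifier applies both rules to $O(\log(1/\delta)/\Delta^2)$ draws from each of $D$ and $U$. By Lemma 1, with probability at least $1-\delta$ this gives both advantages with error less than $\Delta/32$. It rejects if either estimate is at least $\varepsilon/2+\Delta/32$.

*Proof of (b).* Choose a rational $r\in(0,1)$ with $\varepsilon':=2r/(1+r^2)\in[\varepsilon-\Delta,\varepsilon]$. Put

$$\alpha=\frac{r^2}{1+r^2},\qquad t=\frac{\eta-\varepsilon'}\alpha.$$

Since $r\ge\varepsilon'/2$, we have $\alpha=r\varepsilon'/2\ge\varepsilon^2/5$. Hence $t\le10\Delta/\varepsilon^2\le\varepsilon/10\le\min(r,1/20)$.

Take a formula with $N$ witnesses, where $N$ is large and makes the class sizes below integers. Partition the witnesses uniformly at random into classes of these sizes, and define two distributions $D^0$ and $D^1$.

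| Class | Fraction of witnesses | $f$ under $D^0$ | $f$ under $D^1$ |
|---|---|---|---|
| heavy | $(1-\alpha)(1-r)/2$ | $\frac{1+r}{1-r}$ | $\frac{1+r}{1-r}$ |
| light | $(1-\alpha)(1+r)/2$ | $\frac{1-r}{1+r}$ | $\frac{1-r}{1+r}$ |
| middle, with sign $s=\pm1$ | $\alpha/2$ for each sign | $1$ | $1+ts$ |

Their distances from $U$ are $\varepsilon'$ and $\varepsilon'+\alpha t=\eta$. Under $D^1$ the middle values lie between the light and heavy values. So the largest $|b^*|$ is that of a heavy–light pair, which equals $\varepsilon'$.

Let $\mathcal G_1=\mathcal G[D^1]$. Let $\mathcal G_0$ draw from $D^0$ on $\varphi$ and agree with $\mathcal G_1$ on all other formulas. For every partition, $\mathcal G_1$ must be rejected. The sampler $\mathcal G_0$ is within distance $\varepsilon'$ of uniform on every formula, so it must be accepted.

*Passing to independent classes.* Call a witness *touched* once it has been output on $\varphi$ or used in a queried kernel. At most $2q$ witnesses are touched. Given the history and their classes, the remaining classes are still uniformly arranged. Consider the idealized experiment in which:

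- a call on $\varphi$ returns a uniform untouched witness, whose class is drawn independently according to the class masses of $D^0$ or $D^1$;
- a witness first touched through a kernel receives an independent class, drawn according to the class fractions.

Each real call can be coupled with an idealized call except with probability $O(q/N)$. The two transcripts thus have total variation distance $O(q^2/N)$, and we analyze the idealized one.

Tell the verifier whether each touched witness is heavy, light or middle. This information has the same law under both samplers. They differ only in the hidden sign of a middle witness output on $\varphi$, which has mean $0$ under $\mathcal G_0$ and mean $t$ under $\mathcal G_1$.

*Simulating duels.* A *probe* of a middle witness with sign $s$ returns an independent sign of mean $2ts$. Every duel can be simulated with at most two probes.

- A duel with no middle witness has known bias.
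- A duel between distinct middle witnesses has bias $t(s-s')/2$. Probe them to obtain $C,C'$, and output a sign of mean $(C-C')/4$.
- A duel with one middle witness has bias $a+a's$ for known $a,a'$. Here $|a|\le1/2$. Also $|a'|\le t$, because $(u-c)/(u+c)$ has derivative at most $1/(2u)\le1$ for $u\ge1/2$. Probe once to obtain $C$, and output a sign of mean $a+a'C/(2t)\in[-1,1]$.

*Bounding the divergence.* Given the history of probes, the hidden signs are independent. Fix a middle witness, and let $\lambda$ be the sum of its earlier probe outcomes times $\operatorname{artanh}(2t)$. The posterior mean of its sign is $\tanh\lambda$ under $\mathcal G_0$. Under $\mathcal G_1$ it is $\tanh(\lambda+\operatorname{artanh}t)$ if the witness was output on $\varphi$, and $\tanh\lambda$ otherwise.

The conditional means of the next probe therefore differ by at most $2t\operatorname{artanh}t\le4t^2$, and both lie in $[-2t,2t]$. By (1), each probe contributes at most $16t^4/(1-4t^2)\le17t^4$ to the divergence. By the chain rule, the total is at most $34qt^4$.

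Lemma 2 now gives $2\delta+O(q^2/N)\ge\frac12e^{-34qt^4}$. Letting $N\to\infty$,

$$q\ge\frac{\ln(1/(4\delta))}{34t^4}\ge\frac{\varepsilon^8\ln(1/(4\delta))}{34\cdot10^4\,\Delta^4}.\qquad∎$$

## 5 Evaluation

Our evaluation is analytical; we have not run experiments. The constants in MassCheck were chosen to keep the proof short and are far too large for practice. However, MassCheck is needed only for narrow gaps. If $\varepsilon\le1$, the last expression in (4) with $\theta=\varepsilon$ is nondecreasing in $\ell\in[0,2]$. So if also $\Delta\ge\varepsilon\eta^2/2$, every $\eta$-far sampler has $\rho(\varepsilon)\ge\Delta/4$, and PairCheck alone suffices.

Inequality (4) also gives small explicit verifiers. For $\varepsilon=0.6$, $\eta=0.9$ and $\delta=0.1$, Chakraborty and Meel report that Barbarik takes $1{,}729{,}750$ samples to accept. Consider instead the following test. Draw $47$ pairs $x\sim U$, $z\sim D$, and duel each pair $820$ times. Reject if either side of some pair wins at least $697$ duels.

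*Completeness.* For a $0.6$-AAU, each side wins a duel with probability at most $0.8$. We have $697/820=0.85$, and the divergence $\mathrm{KL}(0.85\,\|\,0.8)$ between Bernoulli laws exceeds $0.00837$. By the Chernoff bound, the test rejects with probability at most $94e^{-820\cdot0.00837}<0.1$.

*Soundness.* Let the sampler be non-adversarial with $\ell\ge0.9$. Then (4) gives $\rho(0.7)\ge0.029125$. As $|b|\le1$, a random pair has $|b|>0.7$ with probability at least $0.097$. Such a pair causes rejection with probability at least $1/2$, because a binomial distribution with integer mean has that mean as its median (Kaas and Buhrman 1980). The test thus accepts with probability at most $(1-0.0485)^{47}<0.1$.

This verifier uses at most $47\cdot821=38{,}587$ samples, fewer than Barbarik by a factor of more than $44$.

## 6 Conclusion

The verification problem of Chakraborty and Meel can be solved with $O(\log(1/\delta)/(\eta-\varepsilon)^2)$ samples for all $\eta>\varepsilon$. Every almost-uniform sampler is accepted, and rejection needs only an approximate, averaged form of the non-adversarial assumption. The bound is tight for $\delta\le1/8$ and $\eta\le1-\Omega(1)$. For a fixed tolerance $\varepsilon\in(0,1/2]$ in $\ell_1$ distance, the exponent rises to $4$. It remains open to find a mass test with practical constants, and to reach every $\eta>\varepsilon$ for weighted targets.
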